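# Misère Connect Four is PSPACE-Complete, Even on Boards of Fixed Width

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Misère Connect Four, two players drop pieces into the columns of a grid, and the first to connect four loses. Steele and Larremore solved the game from the empty board. This paper shows that the game from a given position is intractable. There is a constant $w_0$ such that, for every fixed width $w\ge w_0$ and unbounded height, deciding the winner is PSPACE-complete. Hardness holds for positions that are reachable by legal play, on boards of even height, from which no draw is possible. Unless P = PSPACE, the game therefore has no polynomial-time strong solution at any of these widths. The constant $w_0$ is not optimized and is much larger than seven.

## I. Introduction

A weak solution of a game explains how to play perfectly from the start. A strong solution explains how to play perfectly from every legal position [1]. Ordinary $7\times6$ Connect Four has both: weak solutions by Allen and Allis [2], and strong solutions obtained by large computations, first by Tromp and recently by Böck [3].

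For the misère game, Steele and Larremore [4] gave weak solutions on all rectangular boards. Their strategies are very simple. If the height is even and the width is at least four, the second player wins by always playing on top of the opponent's last piece. It is natural to hope that a few more rules of this kind would give a strong solution, at least when the number of columns is fixed.

This paper shows that, for all but finitely many widths, no efficient strong solution exists unless P = PSPACE.

**Theorem 1.** *There is a constant $w_0$ such that, for every fixed $w\ge w_0$, it is PSPACE-complete to decide whether the first player wins Misère Connect Four from a given position on a board of width $w$, with the height part of the input. Hardness holds for reachable positions of even height in which the first player is to move and no draw is possible.*

We know of no earlier hardness result for this game, even with unbounded width. The closest results concern games without gravity, or games whose winning or losing sets may be chosen freely. Go-moku is PSPACE-complete [5], as are avoidance games on arbitrary hypergraphs [6]. Bagan et al. [7] introduced gravity-like orders into positional games and studied their complexity, mainly under the Maker–Breaker convention. Recent PSPACE-completeness results in misère play include Arc Kayles [8] and Fjords [9]. Hardness on narrow boards is known for Tetris [10] and Rush Hour [11], but in those puzzles pieces can vanish or move.

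Fixed width is the main obstacle. Pieces never move, every losing line lies within four consecutive rows, and at most $w$ moves are available at any time. There appears to be no room for a large computation. The way out is that columns need not rise together. We let one pair of columns run far ahead of another, and force the first player to copy information between the two heights. The second player's side of the construction is the take-even strategy of [4], interrupted by occasional replies in a neighboring column.

## II. Rules and Notation

Player 1 (P1) plays `X`, and Player 2 (P2) plays `O`. A move fills the lowest empty cell of a column. It is *safe* if it does not give the mover four consecutive pieces horizontally, vertically, or diagonally. An unsafe move loses, and a full board is a draw. A position is *reachable* if it arises from the empty board by alternating safe moves.

A *line* is a set of four consecutive cells in a row or on a diagonal. Vertical connections are treated separately. A column that alternates between `X` and `O` has one of two *phases*, according to the parity of the rows containing `X`.

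Positions are given cell by cell. A game on a $w\times h$ board lasts at most $wh$ moves, so the problem is in PSPACE.

## III. Proving the game hard

The proof has seven parts. First, we show that a simple game on two tapes is PSPACE-hard. Second and third, we describe the board and nine patterns that can be drawn on it. Fourth, we give strategies for both players. Fifth and sixth, we assemble the patterns into a computation. Finally, we complete the board and prove Theorem 1.

### A. A game on two tapes

Fix a deterministic finite automaton $M$. An instance of the *two-tape game* is a word $\sigma_1\cdots\sigma_N$ over a fixed alphabet, and play takes place on two tapes of $N$ cells each. In each turn, P1 chooses an unfinished tape and writes two bits in its first empty cell. P2 then writes one bit in the same cell.

When both tapes are full, $M$ reads them in parallel. At step $j$ it sees $\sigma_j$ and the six bits in the two cells numbered $j$. P1 wins if $M$ accepts.

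The automaton cannot compare distant cells. A checksum will force P1 to bring distant bits together for it, by a copycat strategy of the kind used in game semantics [12].

**Lemma 1.** *For some fixed $M$, deciding the winner of the two-tape game is PSPACE-hard.*

*Proof.* We reduce from the truth of quantified CNF formulas, which is PSPACE-complete [13]. Suppose that the formula has $n$ variables and $\ell$ clauses, and put $N=(\ell+1)n$. Call cells $n+1,\dots,N$ of tape 1 and cells $1,\dots,\ell n$ of tape 2 *active*. Only active cells matter. P1's two bits are called the *copy* and the *proposal*.

The checksum lies in $(\mathbb Z/3)^4$, with basis $\epsilon_{\tau,\beta}$ for $\tau\in\{1,2\}$ and $\beta\in\{0,1\}$. It starts at zero and changes as follows.

- When P2 writes $\beta$ in an active cell of tape $\tau$, add $\epsilon_{\tau,\beta}$. The last active cell of tape 2 is exempt.
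- When P1 writes the copy $\beta$ in an active cell of tape $\tau$, subtract $\epsilon_{3-\tau,\beta}$. The first active cell of tape 1 is exempt.

Let $y_j$ be P2's bit in cell $n+j$ of tape 1, and let $z_j$ be P1's copy in cell $j$ of tape 2. Divide $y$ into $\ell$ groups of $n$ bits. The automaton accepts if the checksum is zero and at least one of the following holds.

1. For some existential variable $j\le n$, the bit $y_j$ differs from the proposal in its cell.
2. For some $j$ with $n<j\le \ell n$, we have $y_{j-n}\ne z_j$.
3. For every $i$, the $i$th group of $y$, read as an assignment, satisfies the $i$th clause.

The two bits in condition 2 both lie in cells numbered $j$. The letter $\sigma_j$ can mark the active and exempt cells, the existential variables, the ends of groups, and the relevant occurrence of a variable in a clause. Thus one fixed automaton checks everything.

Call P1 *faithful* if the checksum is zero after each of her moves in an active cell. By induction on these moves, she is faithful exactly when she plays active cells alternately on tapes $1,2,1,2,\dots$, copying P2's latest active bit from her second such move onward. In that case $z=y$.

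If the formula is true, P1 plays faithfully and takes her proposals from a winning strategy for the formula. If conditions 1 and 2 fail, every group is the same satisfying assignment, so condition 3 holds.

If the formula is false, P2 obeys the proposals, chooses the universal variables so as to falsify the formula, and repeats the resulting assignment. This defeats a faithful P1.

Suppose instead that some move of P1 leaves a checksum $s\ne0$. Let $B$ consist of zero and the four basis vectors. The vector $\epsilon_{\tau,0}-\epsilon_{\tau,1}$ is a difference of two elements of $B$ in only one way. Hence $s+\epsilon_{\tau,0}$ and $s+\epsilon_{\tau,1}$ do not both lie in $B$, and P2 can move outside $B$. P1 only subtracts elements of $B$, so her next move leaves a nonzero checksum again.

This continues until P1 plays the last active cell of tape 2. If tape 1 has no active cells left, P2 has won. Otherwise P2 makes the last change to the checksum, and one of his two choices makes it nonzero. ∎

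### B. Walls, shafts, and the background

Let $m$ be a large even constant. The main part of our board consists of $2m$ nearly empty columns, called *shafts*. They are separated and flanked by *walls*, each made of two full columns.

Shafts $2i-1$ and $2i$ form *track* $i$. The wall between tracks $i$ and $i+1$ is *gap* $i$, for $0\le i\le m$. We imagine that the arrangement continues beyond both edges.

A *plan* specifies the wall pieces, written `X` and `O`, and labels the shaft cells. A shaft cell is either *fixed*, written `x` or `o`, or *variable*, written `*` or given another letter. The labels are not pieces. They record who is meant to play there.

A line is *live for P1* if each of its cells is `X`, `x`, or variable. Lines live for P2 are defined in the same way. A shaft cell is *barred* for a player if it forms a line with three of that player's wall pieces.

Most rows of the plan are *background*. There every column has a phase, and wall pieces and fixed cells follow that phase. The two shafts of a track have opposite phases. Each wall column inside a track has the phase of the shaft beside it. Each gap is in one of four states.

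- **∅:** The shafts beside the gap have opposite phases. Each column of the gap has the phase of the shaft beside it.
- **I:** The shafts beside the gap have the same phase. Both columns of the gap have the other phase.
- **L:** As in I, but the cells of the shaft on the left are variable.
- **R:** As in I, but the cells of the shaft on the right are variable.

All other shaft cells are fixed. We will never have a gap in state R immediately followed by a gap in state L. Consequently, neighboring shafts are never both variable in the background.

**Lemma 2.** *The background contains no live line.*

*Proof.* Maximal runs of columns with equal phase have length two or three. A line without variable cells would need four equal phases if horizontal, and four alternating phases if diagonal. Neither occurs.

A variable shaft lies between columns of opposite phases, so a live line could meet it only at an end. The line would then cross a wall and end in a fixed cell. Inside a track, the two wall cells disagree horizontally, and the fixed cell disagrees with its neighbor diagonally. Across a gap in state L or R, the same holds with the two directions exchanged. ∎

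### C. Nine patterns

We build the plan from the bottom up. The background is interrupted by the following patterns, one at a time, with at least three background rows between them.

In each picture, columns $3,6,9,\dots$ are shafts, and column 6 is the left shaft of a track. The top and bottom rows are background, and the background continues on all sides. A pattern may overhang an edge of the main part. It is then cropped, and its requirements on imaginary gaps are dropped.

```
START               SET                 END
                                        O X x O O x X O
O X x O O * X O     O X x O O * X O     X O o O X o O X
X O o X X p O X     X O o X X p O X     O X x X O x X O
O X x O O x X O     O X x O X x X O     X O o X X o O X
X O o X O o O X     X O o X O o O X     O X d O O x X O
O X x O O x X O     O X x O O x X O     X O * X X o O X

SINK                             HOLD
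O X x O O x X O o X X o O X
X O o X X o O O x O O x X O      X O o X X * O X x O O x X O
O X x O O x X X o X X o O X      O X x O O g X O o O X o O X
X O o X X o O X d O O x X O      X O o X X p O X x X O x X O
O X x O O x X O * X X o O X      O X x O X x X O o X X o O X
X O o X X o O X * O X x X O      X O o X O o O X d O O x X O
O X x O O x X O * X X o O X      O X x O O x X O * X X o O X

AND
X O o X X * O X x O O * X O o X X o O X
O X x O O g X O o O X * O X x O O x X O
X O o X X p O X x X O s O X o O X o O X
O X x O X x X O o X X r O X x X O x X O
X O o X O o O X e O X x X O o X X o O X
O X x O O x X O * X O o O X u O O x X O
X O o X X o O X d O O x X O t X X o O X
O X x O O x X O * X X o O X * O O x X O

NOT
O X x O O * X O o X X * O X x O O x X O
X O o X X * O X x X O s O X o O X o O X
O X x O O * X O o X X r O X x X O x X O
X O o X X p O O x O X x X O o X X o O X
O X x O O x X X o X O o O X u O O x X O
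X O o X O o O X d O O x X O t X X o O X
O X x O O x X O c X X o O X * O O x X O

FLIP
X O o O X x X O * X X o O X
O X x X O o O X b O O x X O
X O o O X x X O * X X o O X
O X x X O o O X * O O x X O
X O o O X a O O x X O o O X
O X x O X * X O o O X x X O
X O o O X * O X x X O o O X
O X x X O * X O o O X x X O
X O o X X * O O x X O o O X
O X x O O * X O o O X x X O

ASK
O X x X O o O X x O O * X O o X X o O X
X O o O X x X O o O X * X O x O O x X O
O X x X O o O X x X O g X O o X X o O X
X O o O X x O O o X O p O X x O O x X O
O X x X O o O X b O X x X O o X X o O X
X O o O X x X O k X O o O X x O O x X O
O X x X O o O X * X O x X O o X X o O X
X O o X X a O O q X O o O X x O O x X O
O X * O X x X O f O X x X O o X X o O X
X O * X O o O X x X O o O X x O O x X O
O X d O O x X O o O X x X O o X X o O X
```

The next table shows how each pattern changes the states of the gaps it spans. It also lists the sets of variable cells that each player must avoid owning.

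| Pattern | Gaps below → above | P1 must avoid | P2 must avoid |
|---|---|---|---|
| START | I → R | | |
| SET | I → R | {p} | |
| END | L → I | | |
| SINK | I L → I I | {d} | |
| HOLD | I L → R I | {p} | {g,d} |
| AND | I L L → R R I | {p}, {r,d}, {r,t} | {g,e}, {s,u} |
| NOT | I L L → R R I | {p,c}, {r,d}, {r,t} | {s,u} |
| FLIP | R ∅ → ∅ L | | {a,b} |
| ASK | L ∅ I → ∅ R I | {f}, {p}, {d,a} | {a,b}, {a,q}, {g,k} |

**Lemma 3.** *Every plan built in this way has the following properties.*

1. *No wall column contains four equal consecutive pieces.*
2. *Every line live for a player contains a set listed for that player. Conversely, each listed set lying on the board forms a line together with wall pieces of that player.*
3. *Directly below each maximal vertical run of variable cells is an `x` barred for P2. Directly above the run is an `o` barred for P1, followed by an `x` barred for P2.*

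*Proof.* No line meets two patterns. The three outermost columns on each side of a picture contain no altered wall cell, so Lemma 2 covers lines that leave a picture sideways. What remains is a finite inspection of the nine arrays, extended upward and downward by background.

For property 2, every line has one of two shapes. Either it consists of two shaft cells joined across a wall, or it contains a shaft cell, both of that cell's neighbors along the line, and one more wall cell. It therefore suffices to inspect the equal pairs within a wall and the equal pairs on opposite sides of a shaft. Doing so gives the table.

There is a shortcut for the first seven patterns. They differ in at most ten wall cells from the array with alternating rows `OXXOOXXO…` and `XOOXXOOX…`. Every line of that array has two cells of each color. Only lines containing at least two altered or variable cells can therefore be live.

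In property 3, every bar comes from a diagonal rising to the right, except for the two horizontal bars in column 9 of SINK and of NOT. Property 1 is read directly from the columns. ∎

### D. Playing a block

Call the `x` below a run of variable cells its *gate*, and the `o` above the run its *latch*. The gate, the run, and the latch form a *segment*. Between consecutive segments, a shaft reads `xo…xo`.

The two segments through the cells `a` and `b` of a FLIP or ASK form a *block*. Every segment belongs to a block, although one segment of a block may be imaginary. A block is *complete* when both of its segments are full.

Number the cells of each segment upward, starting with 1 at the gate. The phases in the pictures show that segments have odd length. They also show that `a`, `b`, `d`, `e`, `f`, `p`, `r`, `u` have even numbers, while `c`, `g`, `k`, `q`, `s`, `t` have odd numbers. The cells `p` and `r` have number 2, and the cells `g` and `s` have number 3.

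The right segment of a FLIP block ends in some later pattern. Its *output* is the cell marked `d` or `u` there. The *value* of the completed block is 1 if P1 owns its output, and 0 otherwise.

Call the sets {g,d}, {g,e}, {s,u}, and {g,k} *links*. The first cell of a link is its *target*, and the second is its *source*. A link belongs to the block containing its target. Its source lies in the previous block of the same track, except for the link of ASK. We call the block containing the cell `g` of an ASK its *follower*.

**P2's strategy.** P2 normally replies on top of P1's last piece. At most once in each block he *crosses*, by replying in the other segment instead. He has two modes.

- In *eager* mode, he crosses in reply to the second of the two gates to be played.
- In *lazy* mode, he crosses only when the cell on top is one of `a`, `b` and he already owns the other.

For each ASK, P2 chooses a bit. With bit 0, he is eager in the ASK block and lazy in its follower. With bit 1, he is lazy in the ASK block and eager in its follower. In any other block, he is lazy if the block has a link whose source he owns, and eager otherwise.

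The two modes agree until both gates have been played. By then all earlier blocks of the track are complete, so the rule is well defined.

**Lemma 4.** *Suppose that P2 follows this strategy, P1 makes only safe moves, and P1 has not played above the last latch of any shaft. Then:*

1. *P2's reply exists and is safe.*
2. *A latch is filled only after both gates of its block have been played.*
3. *In a complete eager FLIP block, either P1 owns cell 2 of the left segment, or the value is 1.*
4. *In a complete ASK block with bit 0, P1 owns `a`.*

*Proof.* Before the crossing, P1 takes odd cells and P2 takes even cells. P1 cannot take a latch, so a reply is always available, on top or in the other segment as required. The crossing fills an odd cell. Afterwards P1 takes even cells in both segments, and P2 takes odd cells. This proves statement 2. It also shows that fixed cells go to their intended owners and that no vertical connection arises.

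If an eager P2 crosses in reply to the left gate, cell 2 of the left segment goes to P1. If he crosses in reply to the right gate, every even cell of the right segment goes to P1. This proves statement 3. In an ASK block, the second case leaves P1 facing the barred cell `f`, so the block is never completed. This proves statement 4.

For safety, we check the sets listed for P2.

- He never owns both `a` and `b`. In lazy mode this holds by definition. In eager mode he takes even cells in only one segment.
- In lazy mode he takes no odd cell below `a` or `b`, and hence no target and neither `q` nor `k`. In an eager ASK block where he owns `a`, the barred cell `f` keeps `q` out of reach. So he never owns {a,q}.
- He takes a target only in eager mode. If the source lies in the previous block, P1 already owns it. If the source is `k`, the ASK block is lazy, so he never takes `k`.

Lemma 3 now shows that every reply is safe. ∎

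**P1's strategy.** Call a position *quiet* if P1 is to move and the lowest empty cell of every shaft is barred for P2. From a quiet position, P1 can *climb* a shaft by playing in it repeatedly. P2's only possible safe reply is on top. She can therefore bring both shafts of the next block to their gates and leave a quiet position.

In the next lemma we postpone the question of whether P1's own moves are safe. We also assume that P2 moves safely, since otherwise he has lost.

**Lemma 5.** *From a quiet position at the two gates of a block, P1 can complete the block and return to a quiet position, with the following results.*

1. *In a FLIP block she can obtain value 1. She then owns neither cell 2 of the left segment nor any odd cell above `b`.*
2. *In a FLIP block she can instead obtain value 0, owning no even cell of the right segment. If the block has a link whose source P2 owns, she also avoids cell 2 of the left segment.*
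3. *In an ASK block she avoids `f`. Either P2 takes `q` and `k`, or P1 avoids `a`.*

*Proof.* For value 1, P1 climbs the left segment until only its latch is empty. P2 now owns `a`. She then climbs the right segment, where P2 may reply on top or cross by taking the left latch. He must cross at the latest when the cell on top is `b`. The cell above the left latch is barred for him, so all his remaining replies are forced.

For value 0, she exchanges the roles of the two segments. If P2 owns the link's source, she first plays the left gate. P2 must take cell 2, and the target above it is unsafe for him. She can therefore leave the left segment waiting there while she climbs the right one.

In an ASK block, P1 plays the right gate, and P2 must take `f`. She then plays the left gate, and P2 must take `a` or `q`. If he takes `a`, she continues as for value 1. If he takes `q`, then `a` is unsafe for him. She finishes the right segment with forced replies, giving him `k`, and then finishes the left segment. ∎

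When P1 plays in this way, we say that P2's bit is 0 if he takes `q`, and 1 otherwise. Each block has exactly one crossing, so no vertical connection arises.

### E. Rounds

The plan begins with all gaps in state I. We apply START to every gap, and then FLIP to tracks $m+1,m,\dots,0$ in that order. Now all gaps are in state L, and each track has one block.

A *round* begins and ends with all gaps in state L. First apply END to gap 0. Then move from left to right, assigning an operation from the table below to each track or adjacent pair of tracks. Apply START to gap $m$, and finish with FLIP on tracks $m+1,m,\dots,0$.

Each track gains one block. In the table, $v$ is the value of its previous block, and $v'$ is the value of its new block.

| Operation | Patterns | Constraint |
|---|---|---|
| *free* | END on the right gap, START on the left | none |
| *one* | END on the right gap, SET on the left | $v'=1$ |
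| *zero* | SINK, then START on the left gap | $v=0$ |
| *hold* | HOLD | $v'\ge v$ |
| *and* | AND | $v_1'\ge v_1,\quad v_2'\ge v_1v_2$ |
| *not* | NOT | $v_1'\ge1-v_1,\quad v_2'\ge v_1v_2$ |

We also need a *question* at track $i$, where $3\le i\le m-3$. It gives every track two new blocks and is built as follows.

1. Apply END to gap 0 and *hold* to tracks $1,\dots,i-2$. Apply END to gap $i$, *free* to track $i+1$, *hold* to the later tracks, and START to gap $m$.
2. Apply FLIP to tracks $m+1,\dots,i+1$, and END to gap $i+1$. Gaps $i-1,i,i+1$ are now in states L, ∅, I. Apply ASK to them.
3. Apply START to gap $i-2$, and FLIP to tracks $i-1,\dots,0$.
4. Apply END to gap 0, *hold* to tracks $1,\dots,i-1$, and START to gap $i-1$. Apply *hold* to tracks $i+2,\dots,m$, START to gap $m$, and FLIP to tracks $m+1,\dots,0$.

Tracks other than $i-1,i,i+1$ are simply held twice. The constraint of the question is this:

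> If P2's bit is 0, the value entering on track $i-1$ is 0. If P2's bit is 1, the value leaving on track $i+1$ is 1.

In both rounds and questions, the required gap states are present at every step, and R never immediately precedes L. A *program* is a sequence of rounds and questions. Given P2's bits, an assignment of values to its FLIP blocks is *valid* if it satisfies all the constraints.

**Lemma 6.**

1. *If P2 follows Lemma 4 and all blocks of a program are completed by safe moves, their values are valid.*
2. *If P1 follows Lemma 5, obtains valid values, and plays each ASK block before its follower, she never owns a set listed for her.*

*Proof.* For statement 1, we use Lemma 4(3). An eager block has value 1 whenever P1 cannot own its cell 2.

This gives *one* at once, and *zero* follows from the set {d}. For *hold* and the first track of *and*, a previous value of 1 means that P1 owns the output and all later even cells of its segment. She thus owns the link's source, and the new block is eager. Since `p` is barred for her, its value is 1.

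For the second track of *and* or *not*, the condition $v_2=1$ makes the new block eager, and $v_1=1$ makes `r` unavailable to P1. The new block on the first track of *not* is always eager. If $v_1=0$, then P2 took `d` on top of P1's `c`, so `p` is unavailable to her.

In a question with bit 0, P1 owns `a` and therefore does not own `d`. With bit 1, the follower is eager and its cell `p` is barred for her.

For statement 2, P1 can own a cell `p` or `r` only in a block of value 0 whose link source, if any, is not P2's. Validity excludes this for SET, HOLD, and the first track of AND. It also excludes it for a follower, since value 0 there requires bit 0, in which case P2 owns `k`.

On the first track of NOT, it implies $v_1=1$, so she does not own `c`. If she owns `r`, then $v_2=1$ and $v_1=0$, so she owns neither `t` nor `d`. She avoids the `d` of SINK by validity. Finally, in ASK she avoids `f`, and she owns `a` only with bit 0, when validity says that she does not own `d`. ∎

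### F. Computing with rounds

A *wire* is a value that is held from round to round until it is used or discarded. Unused tracks receive *free*. Given spare tracks, we can perform the following steps.

- **Copy or move right.** Apply *one* on the right of the wire, then *and*. Discard the original if desired.
- **Move left.** Create a free value $z$ on the left of a wire $v$. Apply *not*, then *zero* on the right. If $v=1$, this forces $z=0$ and makes the left output 1. The intended choice is $z=1-v$.
- **Split.** Apply *not* to a free value and a constant 1. At least one of the two outputs is 1, and either can be made the only one.
- **Conjoin.** Apply *and*, and discard the left output.
- **Exclude.** Conjoin two adjacent wires, then apply *zero*. This forbids both from being 1.

A wire *carries* a Boolean quantity $\beta$ if it equals $\beta$ in the intended assignment, and is 1 whenever $\beta=1$ in every valid assignment. A *register* for $\beta$ is a pair of adjacent wires carrying $\beta$ and $\neg\beta$.

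**Lemma 7.** *Any fixed Boolean function can be computed from a row of registers, using a fixed number of tracks and rounds.*

*Proof.* We first build a cycle of implications, as in Lichtenstein's planar formulas [14]. Create wires in the order
$$T_0,\ F_1,\ T_1,\ \dots,\ F_{j-1},\ T_{j-1},\ F_0,$$
where each pair $T_i,F_i$ comes from a split. The outer pair is created first and moved apart. Using copies, exclude $T_i$ with $F_{i+1}$ for every $i$ modulo $j$.

At the moments when the splits are made, $T_i=1$ forces $F_{i+1}=0$ and hence $T_{i+1}=1$. So either all the $T_i$ are 1 or all the $F_i$ are 1. Each alternative can be realized with all the other wires equal to 0. By discarding wires, we obtain any desired sequence of literals of one new variable $z$.

Now suppose that some consecutive wires are labeled with literals of a quantity $\delta$, subject to two conditions. In every valid assignment, some wire labeled by the true literal is 1. In the intended assignment, every wire labeled by the false literal is 0.

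Create a cycle to the right of these wires. Exclude each of them with the opposite literal of $z$, working from the inside outward. This forces $z=\delta$ and permits the intended assignment. The remaining wires of the cycle carry any desired sequence of literals of $\delta$.

In particular, we can duplicate a register or reverse its two wires. We can also compute NAND. Arrange two registers as $\neg\beta,\beta,\gamma,\neg\gamma$, conjoin the middle wires, and apply the previous paragraph with $\delta=\neg(\beta\wedge\gamma)$.

Duplication and NAND give XOR without crossing wires. Three XOR gates then exchange adjacent registers, as in [15]:
$$(\beta,\gamma)\ \to\ (\beta,\ \beta\oplus\gamma,\ \gamma)\ \to\ (\gamma,\beta).$$
Constant registers come from *one* and *free*. Every Boolean circuit can now be evaluated. ∎

We can now write a program for the two-tape game on $\sigma_1\cdots\sigma_N$. Tracks $5,\dots,m-6$ hold registers for the state of $M$, together with working space. Tape 1 is served by tracks 3 and 4, and tape 2 by tracks $m-3$ and $m-2$.

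For $j=1,\dots,N$, do the following for each tape, where $i,i+1$ are its two tracks.

1. Create P1's two bits by splits on the two outermost tracks on that side of the board. In each split, designate one wire as *positive*. Move these registers to the middle, passing through tracks $i$ and $i+1$.
2. Split on tracks $i-2,i-1$, and ask a question at track $i$. Bit 0 forces a 1 on track $i-2$, and bit 1 forces a 1 on track $i+1$. In either case the other wire can be 0. These two wires form a register for P2's bit. Move it to the middle.

After both tapes have been served, update the state by Lemma 7, using the transition for $\sigma_j$. At the end, apply *zero* to a wire carrying the statement that $M$ rejects.

Since $M$ is fixed, a constant $m$ suffices, and the program has length $O(N)$. It has one further property that we need. On tracks 3 and $m-3$, each intended value depends only on bits of the corresponding tape that have been introduced by that point.

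### G. Completing the board

P1 must be made to finish every track. We arrange that she can escape only through a pyramid of blocks resting on all of them.

After the program, add one round of *free* operations. To *sweep* from a gap in state L, apply END and START to it, apply FLIP to the track on its right, and repeat at the next gap until the edge is passed. Sweep from gaps $m,m-1,\dots,0$ in turn.

All gaps are now in state ∅. Walls inside and between tracks look alike, so we may pair the shafts into tracks in either of the two possible ways.

Add $m-1$ *passes*. In pass $t$, pair the shafts so that $t+1$ and $t+2$ form a track. Apply FLIP to the track containing the imaginary shaft 0, and sweep from the gap on its right. Each pass gives every shaft one segment and restores state ∅. End the plan with a few background rows, making its height even.

**Lemma 8.** *Against the strategy of Lemma 4, the last latch of a shaft can be filled only after all blocks of the program are complete.*

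*Proof.* By Lemma 4(2), both gates of some block in pass $m-1$ have been played.

Suppose that the gates of pass $t$ have been played on an interval of $2(m-t)$ shafts that is a union of tracks of that pass. Then the preceding latches of those shafts are filled. The pairing alternates, so Lemma 4(2) shows that the preceding gates have been played on an interval one shaft longer at each end. In particular, those two shafts are not imaginary.

Descending through the passes, we find that both gates of the last block of every original track have been played. These blocks come after the program. ∎

The initial position consists of the walls, with every shaft filled according to the plan below its first gate. We add columns on the right to rule out draws and make the position reachable.

Read from the bottom up, let $E$ be the full column `XOXO…XO`, and let $F$ be the full column `XXOXO…OX`. A bar denotes exchange of colors. First append
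$$\text{empty},\quad E,\quad F,\quad E,\quad\text{empty}.$$
The bottom cell of each empty column completes a row of `X` pieces and a diagonal of `O` pieces. Neither player can safely play there, so no draw is possible. The empty columns also separate the parts of the board.

Next append a region whose odd-numbered columns are $E,\bar E,E,\bar E,\dots$. In its even-numbered columns, put a color-exchanged copy of every full column described before this region, then $m/2$ copies of $F$, and then copies of $E$. Stop at any desired width $w\ge w_0$, where the constant $w_0$ leaves room for the required columns. Every line in this region meets an $E$ and an $\bar E$ two columns apart, where it sees opposite colors. The whole position therefore contains no connection of four.

The position is reachable by the following order of play.

- A column and its color-exchanged copy are filled together, one row at a time.
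- An unpaired $E$ is filled by alternating moves, as is the initial part of a shaft beginning with `X`.
- The other $m$ shafts have initial parts of the form `OX…XO`. Fill them two at a time, using one of the $m/2$ copies of $F$. Play the first `X` of $F$, one shaft, the rest of $F$, and the other shaft.

All these moves are safe, because the final position has no connection of four. That position is quiet, and P1 is to move.

*Proof of Theorem 1.* The construction has height $O(N)$ and takes polynomial time. By Lemma 1, it suffices to show that its winner is the winner of the two-tape game.

**Suppose that P1 wins the two-tape game.** She first plays only on tracks 3 and $m-3$, using Lemma 5. When her strategy writes in cell $j$ of a tape, she plays the corresponding track with the intended values through its $j$th ASK block. She takes P2's bit there as his reply on the tape. The last observation of Section III F ensures that she knows each value when she needs it.

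Once both tapes are full, $M$ accepts, so the intended assignment is valid. She completes all the tracks with those values, using value 1 in blocks after the program. Then, for $t=1,\dots,m-1$, she completes the blocks of pass $t$ on shafts $t+1,\dots,2m-t$. Her moves are safe by Lemmas 3 and 6, since blocks after the program add no set that she must avoid.

Shafts $m$ and $m+1$ have now passed their last latches. They have opposite phases, so one of them has an `x` in the top row. P1 climbs that shaft. When she fills it, P2 has no safe move and loses.

**Suppose that P2 wins the two-tape game.** He follows Lemma 4 and chooses his bits by simulating that game.

Consider the first moment at which he needs the bit of the $j$th question for a tape. Both gates of its ASK block or of its follower have just been played. All earlier blocks of that track are complete. He has therefore already answered the earlier questions for this tape.

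The positive wires of P1's two bits have also passed through that track. He reads their values there as her move in cell $j$, and answers by his winning strategy. This reading agrees with the registers that reach the middle. In any valid assignment, a positive wire read as 1 remains 1. If it is read as 0, the other wire of its split is 1 and remains 1.

Suppose that all blocks of the program were completed. P2 would have simulated a full play of the two-tape game, which $M$ rejects. The values would be valid by Lemma 6, so the wire carrying rejection would be 1. This contradicts the final *zero*.

The program is therefore never completed. By Lemma 8, P1 never passes the last latch of a shaft, and by Lemma 4, P2 always has a safe reply. Since no draw is possible, P2 wins. ∎

**Corollary 1.** *Unless P = PSPACE, there is no fixed $w\ge w_0$ for which a polynomial-time algorithm finds an optimal move in every reachable position of Misère Connect Four of width $w$.*

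*Proof.* Using such an algorithm for both players would determine the winner in polynomial time. ∎

## IV. Discussion and Conclusion

The hard positions of Theorem 1 lie on boards of even height. On these same boards, the second player wins from the start by a rule that fits in one sentence [4]. The distance between a weak and a strong solution is thus as large as membership in PSPACE allows, even with a fixed number of columns.

The hardness comes from the order of play. Read row by row, the rule against connecting four is a finite-state condition. Gravity, however, lets different columns stand at very different heights. Lemma 1 shows that freedom to choose the order of play on just two tapes already gives a finite-state condition the power of polynomial space. That lemma does not mention Connect Four, and it may be useful for other games played on stacks.

Our patterns are specific to lines of length four, and our constant $w_0$ is large. We leave three questions. Does the theorem hold for Misère Connect $k$ for every $k\ge3$? Is the game hard when the height is fixed and the width grows? And is it already hard with the seven columns of the standard board?
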